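# Optimism with Exceptions: Nearly Optimal Error Bounds with Polynomial-Time Hypothesis Generation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Knowledge of a world often consists of a default together with laws that state exceptions to it. We determine, up to logarithmic factors, how many errors a general reinforcement learning agent must make when it does not know which laws are in force. With $L$ stochastic laws, of which at most $k\le L/3$ in force apply at once, the answer is $\binom{L}{k}/(\varepsilon^2(1-\gamma)^3)$. The upper bound follows from a theorem about any class whose statements about predictions have truth values linear in $d$ unknown parameters. The usual bounds for linear models are quadratic in $d$, and ours is nearly linear. It is attained by an optimistic agent that updates its hypotheses in polynomial time and decides by solving a single planning problem. It needs no Markov property, no resets and no separation between the predictions. The hypotheses come from a chain of betting books, each of which halves the true statements that the previous one wrongly suspected.

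**Keywords:** Optimism, Reinforcement Learning, Laws, Default Hierarchies, Sample Complexity

## Introduction

In the dual process framework of Sunehag and Hutter (2014, 2015), one system supplies plausible hypotheses and another acts on the most promising of them. For environments assembled from deterministic laws, the resulting agent has an error bound linear in the number of laws. This can be exponentially better than a bound linear in the number of environments (Lattimore et al., 2013). Sunehag and Hutter (2014) end with two suggestions. The first is that a linear bound should survive, under a suitable formalization, when the laws only override a *background environment*. The second is that the optimistic decision should be computed as one planning problem. We establish both, for stochastic environments and for exceptions that have exceptions of their own, as in the default hierarchies of Holland (1986).

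A background changes the nature of the problem. When a law predicts badly, that law can be blamed. When the background predicts badly, we learn only that one of many laws is in force. The agent has to combine such disjunctions, from noisy observations of situations that may never recur. It cannot in general replace the background by polynomially many ordinary laws, and finding the most optimistic admissible set of laws is NP-hard (Remark 17).

These environments are linear mixtures. The standard methods for linear mixtures of dimension $d$ use order $d^2/\varepsilon^2$ samples (Ayoub et al., 2020; Zhou et al., 2021), and the square is unavoidable for general linear models (Dani et al., 2008). Bounds based on the eluder dimension multiply it by the logarithm of the class size (Russo and Van Roy, 2013; Liu et al., 2023; Sekhari et al., 2023), which can also be of order $d$. Nearly linear bounds are known for an explicit list of predictors (Diuk et al., 2009; Lattimore et al., 2013), but here the list is exponentially long.

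Our main result (Theorems 10 and 12) is that the second factor $d$ disappears when the linear quantities are truth values, and that this gain is available in polynomial time. The bound has the same form as that of Lattimore et al. (2013), with $d$ in place of the number of environments. We then derive upper and lower bounds for laws over a background that match up to logarithms (Theorems 14 and 16). Linearity over the reals matters for efficiency: parities also have small eluder dimension (Li et al., 2022), but learning them with noise is believed to be intractable.

The method borrows several ideas. Its potential is the characteristic function of a cone (Güler, 1996), used as volume is used in cutting-plane methods (Bertsimas and Vempala, 2004). Its hedged bets are in the spirit of defensive forecasting (Vovk et al., 2005) and of the market of Appel and Kosoy (2025). Passing a case through successive levels goes back to Auer (2002), and deriving exploration from reliable predictions to work such as Li et al. (2008). The entropy bounds for sparse codewords of Brakensiek and Guruswami (2025) suggested that the second factor $d$ could be removed. The new step is the halving argument in Theorem 7.

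**Outline.** After fixing notation we define linear descriptions, a procedure for settling disputes between claims, and the agent. We then bound its errors and its computation. The last technical section treats laws over a background.

**General Reinforcement Learning.** At each step the agent takes an action $a$ from a finite set and receives a percept $o\in\{0,1\}^m$, which determines a reward $r(o)\in[0,1]$. A history is $h_t=a_1o_1\dots a_to_t$. A *context* $x=(h,a,b)$ consists of a history, an action and the first bits $b$ of the next percept, where $|b|<m$. An environment $\nu$ gives for each context the probability $\nu(x)$ that the next bit is 1. Every stochastic environment with finite alphabets can be written in this way.

For a policy $\pi$ and a discount factor $0\le\gamma<1$, let
$$V^\pi_\nu(h_t)=\mathbb E\Big[\sum_{i\ge1}\gamma^{i-1}r(o_{t+i})\,\Big|\,h_t\Big],\qquad V^*_\nu=\max_\pi V_\nu^\pi,\qquad H=\frac1{1-\gamma}.$$
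Time $t$ is an *$\varepsilon$-error* if $V^*_\mu(h_t)-V^\pi_\mu(h_t)>\varepsilon$, where $\mu$ is the true environment. If the agent uses a random seed, $\pi$ is the policy obtained by fixing the seed. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/8$. We use Ville's inequality: a nonnegative supermartingale starting at $s$ ever reaches $s/\delta$ with probability at most $\delta$.

## An Agent Framework Based on Claims

The agent does not exclude environments one at a time. It refutes statements about single predictions, together with their linear consequences.

### Linear Descriptions

Fix a precision $0<\beta<1$ and let $I=\lceil\log_2(8/\beta)\rceil$.

**Definition 1** (Linear description)**.** *A claim is a triple $(x,i,c)$, where $x$ is a context, $1\le i\le I$ and $c\in\{0,\dots,15\}$. It is true in $\mu$ if $\lfloor2^i\mu(x)\rfloor\equiv c\pmod{16}$.*

*A linear description of a class $\mathcal M$, with dimension $d$ and size $R\ge1$, assigns a vector $\phi(x,i,c)\in[-1,1]^d$ to every claim. For each $\mu\in\mathcal M$ there must be a $\theta\in[0,\infty)^d$ with $\|\theta\|_1\le R$ such that $\langle\theta,\phi\rangle$ is 1 for the true claims and 0 for the false ones.*

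A claim thus specifies four consecutive binary digits of one probability. We identify claims with their vectors. Working with digits lets us treat unknown real probabilities as well as finite lists of predictions.

**Example 2.** Suppose that each context comes with known probabilities $p_1,\dots,p_q$ and vectors $\psi_1,\dots,\psi_q$. Let $\mu(x)=\sum_l\langle\theta,\psi_l\rangle p_l$, where one weight is 1 and the others are 0. The vector of the claim $(x,i,c)$ is the sum of those $\psi_l$ with $\lfloor2^ip_l\rfloor\equiv c$. If $q$ and all vectors are bounded, we obtain a linear description by splitting $\theta$ into positive and negative parts and rescaling. This at most doubles the dimension. The $p_l$ may be arbitrarily close together.

### Settling Disputes

**Definition 3** (Dispute)**.** *A dispute consists of two claims $\phi^-,\phi^+$ and two numbers $0\le p^-<p^+\le1$, and is followed by one bit. With $P^\pm$ the Bernoulli distributions of mean $p^\pm$, its weight is*
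$$\omega=\frac12\sum_{b\in\{0,1\}}\frac{(P^+(b)-P^-(b))^2}{P^+(b)+P^-(b)}\le1 .$$
*The dispute is honest if the conditional probability of the bit 1 is at least $p^+$ whenever $\phi^+$ is true, and at most $p^-$ whenever $\phi^-$ is true.*

A dispute may depend on everything that happened before it. In an honest dispute at most one claim is true, and nothing is assumed when both are false.

Put $n=d+1$, $\hat\phi=(1,\phi)$ and $\hat\theta=(0,\theta)$. At any time, let
$$\mathcal K=\{y\in[0,\infty)^n:\ \langle y,\hat\phi\rangle\ge0\text{ for all claims }\phi\text{ disputed so far}\}.$$
This convex cone contains $\hat\theta$. The extra coordinate keeps it from becoming thin: for every $s>0$ it contains the box
$$Y_s=[ds,(d+1)s]\times[0,s]^d.\tag{1}$$

**Definition 4** (Book and price)**.** *A book is a vector $C\in\mathbb R^n$ with $Z(C):=\int_{\mathcal K}e^{-\langle y,C\rangle}dy<\infty$. The price of a disputed claim $\phi$ is $g=\mathbb E z$, where $z=\langle y,\hat\phi\rangle$ and $y$ has density $e^{-\langle y,C\rangle}/Z(C)$ on $\mathcal K$.*

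**Lemma 5.** *In the setting of Definition 4:*

*(a) $\mathbb Ee^{-az}\le1/(1+ag)$ for all $a>-1/g$, and $\mathbb Ez^2\le2g^2$.*

*(b) Every $w\in\mathcal K$ satisfies $\langle w,C\rangle\ge0$ and $g\langle w,C\rangle\ge\langle w,\hat\phi\rangle$.*

*Proof.* (a) Linear images of log-concave densities are log-concave (Prékopa, 1973). So $z$ has a log-concave density $f$ on $[0,\infty)$, and $0<g<\infty$. We use the classical comparison with the exponential density $f_0$ of mean $g$ (Karlin et al., 1961).

Since $\ln(f/f_0)$ is concave, $f-f_0$ is nonnegative on an interval and nonpositive outside it. It integrates affine functions to zero, so the interval is bounded unless $f=f_0$. Subtracting from a convex function $F$ the affine function that agrees with it at the ends of this interval shows that $\int Ff\le\int Ff_0$. Take $F(z)=e^{-az}$ and $F(z)=z^2$.

(b) For $s\ge0$, the set $\mathcal K+sw\subset\mathcal K$ has probability $e^{-s\langle w,C\rangle}$, which must be at most 1. On this set $z\ge s\langle w,\hat\phi\rangle$. Integrating over $s$ gives the second inequality. □

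**Definition 6** (The market)**.** *Given a maximal number $T$ of disputes, let*
$$\Lambda=\ln\big(2eR(1+T)\big),\qquad J=\lceil\log_2(6n\Lambda)\rceil,\qquad \ell=\lceil\ln(J/\delta)\rceil .$$
*The market keeps books $C_1,\dots,C_{J+1}$, all initially $(1/R,\dots,1/R)$. In a dispute it uses quotes, which are any numbers within relative error $(p^+-p^-)/200$ of the prices. It adds the two claims to the constraints of $\mathcal K$, calls $\phi^+$ the suspect, and proceeds as follows.*

1. *For $j=1,\dots,J$: if both quotes in book $j$ are at least $1/4$, **fund** the suspect in book $j$ and stop. Otherwise the claim with the lower quote becomes the suspect, and book $j$ **bets** against it.*
2. *If step 1 did not stop, look at the suspect's quote in book $J+1$. If it is at least $1/(6+2\ell)$, **fund** the suspect in that book. Otherwise **refute** the suspect.*

*To fund $\phi$ is to add $(\omega/32)\hat\phi$ to the book.*

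*For a bet, let $\phi$ be that book's suspect and $\phi'$ the other claim. Let $P$ and $P'$ be their distributions among $P^\pm$, and let $\lambda\le1$ be the ratio of their quotes. When the bit $b$ arrives, add*
$$(v+v^2)\,\hat\phi-\lambda v\,\hat\phi',\qquad\text{where}\quad v=\frac18\cdot\frac{P'(b)-P(b)}{P'(b)+P(b)},$$
*to the book.*

The two halves of a bet hedge each other, so that $Z$ cannot increase. Funding makes $Z$ decrease, which limits the total funding.

To see why true claims survive, think of $\langle\hat\theta,C_j\rangle$ as a hidden account that can never be negative. Bets against true claims drain it, and only the funding of true claims refills it. The rates are such that each book passes on about half as much true weight as it was funded for. Almost none reaches the last book, where Lemma 5(b) then keeps true claims expensive.

**Theorem 7.** *Suppose that the market handles at most $T$ disputes.*

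*(i) On every run, the disputes that end in funding have total weight at most*
$$B:=32\,n\Lambda\,(6J+3\ell+9).$$

*(ii) Suppose that each dispute is honest as long as no true claim has been refuted before it. Then with probability at least $1-\delta$ no true claim is ever refuted.*

*Proof.* (i) Adding constraints to $\mathcal K$ cannot increase $Z(C_j)$. We show that a bet cannot do so either.

Let $g,g'$ be the prices of $\phi,\phi'$, and write $\lambda g'=\rho g$. We have $(p^+-p^-)/16\le|v|\le1/8$. The accuracy of the quotes therefore gives
$$g\le0.252,\qquad|1-\rho|\le3(p^+-p^-)/200\le0.24|v| .$$
By Cauchy–Schwarz and Lemma 5(a), the bet multiplies $Z$ by
$$\mathbb E\,e^{-(v+v^2)z+\lambda vz'}\le\Big[\big(1+2g(v+v^2)\big)\big(1-2g\rho v\big)\Big]^{-1/2}.$$
The product in square brackets equals
$$1+2g\big[v^2+(1-\rho)v-2g\rho(1+v)v^2\big].$$
This is at least 1, because $2g\rho(1+v)\le0.6$.

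By Lemma 5(a), funding with the amount $a=\omega/32$ lowers $\ln Z$ by at least $\ln(1+ag)$. Since $a\le1/32$, this is at least $a/6$ in books $1,\dots,J$ and at least $a/(9+3\ell)$ in book $J+1$. In particular, all the integrals $Z$ stay finite.

Initially $Z=R^n$. Each dispute changes each coordinate of a book by at most 1, so $\|C_j\|_\infty\le1+T$. Integrating over the box (1) with $s=1/(2(1+T))$ gives $Z\ge(2e(1+T))^{-n}$. Hence $\ln Z$ falls by at most $n\Lambda$ in total. Each of the first $J$ books thus receives funding at most $6n\Lambda$, and the last receives at most $(9+3\ell)n\Lambda$. Adding these and multiplying by 32 proves (i).

(ii) Stop the process at the end of the first dispute in which a true claim is refuted, so that all disputes are honest. For book $j$, define the following running totals:

- $F_j$ is its funding of true claims.
- $W_j$ is the weight of the disputes in which it bet against a true suspect.
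- $G_j$ is the contribution of its bets to $\langle\hat\theta,C_j\rangle$.

By Lemma 5(b) and $\|\theta\|_1\le R$,
$$0\le\langle\hat\theta,C_j\rangle\le1+F_j+G_j .\tag{2}$$

For one bet, direct calculation gives
$$\mathbb E_Pv=-\frac\omega8,\qquad\mathbb E_{P'}v=\frac\omega8,\qquad\mathbb E_Pv^2+\mathbb E_{P'}v^2=\frac\omega{32}.$$
Note that $v$ is larger on the outcome to which $P'$ gives more probability than $P$ does.

If the suspect is true, honesty says that this outcome is at most as likely as under $P$. On $[-1/8,1/8]$ the function $e^{v+v^2}$ is increasing and at most $1+v+2v^2$. Hence
$$\mathbb E\,e^{v+v^2}\le\mathbb E_P(1+v+2v^2)\le1-\omega/16 .$$
If the other claim is true, then in the same way
$$\mathbb E\,e^{-\lambda v}\le\mathbb E_{P'}(1-\lambda v+\lambda^2v^2)\le1 .$$
If neither is true, $G_j$ does not change.

So $\exp(G_j+W_j/16)$ is a supermartingale. With probability at least $1-\delta$ we have $G_j+W_j/16\le\ell$ for all $j\le J$, after every dispute. Assume this. Book $j+1$ funds only suspects that book $j$ bet against, so (2) gives
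$$F_{j+1}\le\frac{W_j}{32}\le\frac{1+\ell+F_j}{2}.$$
Since $F_1\le6n\Lambda\le2^J$, it follows that $F_{J+1}\le2+\ell$.

The last book places no bets, so $\langle\hat\theta,C_{J+1}\rangle\le3+\ell$ before every dispute. By Lemma 5(b), a true claim has price at least $1/(3+\ell)$ there. Its quote exceeds $1/(6+2\ell)$, and it is not refuted. □

### The Hypothesis Generating Function and the Decision Function

Let $\mathcal N\subset\mathbb R^d$ be the linear span of the claims refuted so far. Call $p\in[0,1]$ *plausible* at $x$ if
$$\phi\big(x,i,\lfloor2^ip\rfloor\bmod16\big)\notin\mathcal N\qquad\text{for all }i\le I .$$
Let $\underline p(x)$ and $\overline p(x)$ be the infimum and supremum of the plausible values, or 0 if there are none. If all refuted claims are false, then $\theta\perp\mathcal N$, and so $\mu(x)$ is plausible at every context.

**Definition 8** (The agent $\pi^\circ$)**.** *The hypothesis generating function returns*
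$$\mathcal M_{\mathcal N}=\{\nu:\ \underline p(x)\le\nu(x)\le\overline p(x)\text{ for all }x\},$$
*and the agent acts optimistically with respect to this class.*

*The bits of each percept are processed in order. At a context $x$ with $\Delta:=\overline p(x)-\underline p(x)>\beta$, the agent holds a dispute. It chooses $i$ with $4\le2^i\Delta<8$, lets $c^-$ and $c^+$ be the least and greatest values of $\lfloor2^ip\rfloor$ over plausible $p$, and submits*
$$\phi^\pm=\phi(x,i,c^\pm\bmod16),\qquad p^-=\underline p(x)+\Delta/4,\qquad p^+=\overline p(x)-\Delta/4 .$$
*The market is run with the least $T$ such that $T>d+4B/\beta^2$.*

Such an $i$ lies between 2 and $I$. Since $B$ is polylogarithmic in $T$, the number $T$ exists and is polynomial in $d$, $1/\beta$, $\log R$ and $\log(1/\delta)$. It follows that
$$B=O\Big(d\log^2\frac{dR}{\beta\delta}\Big).\tag{3}$$

The optimistic decision is one planning problem, in which the planner chooses the action and, for each bit, an endpoint of the interval. Let $U$ be the unique bounded solution of
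$$U(h)=\max_aU(h,a,\text{empty}),\qquad U(h,a,o)=r(o)+\gamma U(hao)\quad(|o|=m),$$
$$U(h,a,b)=\max_{p\in\{\underline p(h,a,b),\,\overline p(h,a,b)\}}\big[pU(h,a,b1)+(1-p)U(h,a,b0)\big]\quad(|b|<m).$$
With fixed tie-breaking, the maximizers define a policy $\pi_{\mathcal N}$ and an environment $\nu_{\mathcal N}\in\mathcal M_{\mathcal N}$. The recursion is a monotone contraction, so
$$V^{\pi_{\mathcal N}}_{\nu_{\mathcal N}}(h)=U(h)\ge V^*_\nu(h)\qquad\text{for all }h\text{ and all }\nu\in\mathcal M_{\mathcal N}.\tag{4}$$
The agent follows $\pi_{\mathcal N}$ for the current $\mathcal N$.

For distributions on a countable set, write $\mathsf h(P,Q)=1-\sum\sqrt{PQ}=\frac12\sum(\sqrt P-\sqrt Q)^2$.

**Lemma 9.** *(a) There are at most $d$ refutations and fewer than $T$ disputes.*

*(b) Each dispute is honest if no true claim was refuted before it.*

*(c) Two Bernoulli distributions with means in $[\underline p(x),\overline p(x)]$ have $\mathsf h\le4\omega$ if there is a dispute at $x$, and $\mathsf h\le\beta$ otherwise.*

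*Proof.* For $\Delta>0$ put $s=\underline p+\overline p$, so that $\Delta\le s\le2-\Delta$. The weight corresponding to $p^\pm$ is
$$\omega=\frac{\Delta^2}8\Big(\frac1s+\frac1{2-s}\Big)\in\Big[\frac{\Delta^2}4,\frac\Delta4\Big].$$
We have $(\sqrt{\overline p}-\sqrt{\underline p})^2\le\Delta^2/s$, and the complementary probabilities satisfy the same bound with $2-s$ in place of $s$. Hence $\mathsf h\le4\omega\le\Delta$, which gives (c).

Disputed claims lie outside $\mathcal N$, so each refutation increases $\dim\mathcal N$. Every other dispute ends in funding and has weight at least $\beta^2/4$. If $T$ disputes occurred, Theorem 7(i) would give $T\le d+4B/\beta^2$, contrary to the choice of $T$. This proves (a).

For (b), the value $\mu(x)$ is plausible and $c^+-c^-\le8$. If $\phi^+$ is true, we must therefore have $\lfloor2^i\mu(x)\rfloor=c^+$. Then $\mu(x)\ge\overline p-2^{-i}\ge p^+$. The case of $\phi^-$ is symmetric. □

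## Error Analysis

We first take the quotes to be the exact prices, which makes $\pi^\circ$ deterministic.

**Theorem 10** (Nearly linear error bound)**.** *Suppose that $\mathcal M$ has a linear description of dimension $d$ and size $R$ at precision $\beta=\varepsilon^2/(384mH^3)$. For every $\mu\in\mathcal M$, with probability at least $1-2\delta$, the number of $\varepsilon$-errors that $\pi^\circ$ ever makes is at most*
$$\frac{1536\,\big(4B+d+1+\ln(2/\delta)\big)}{\varepsilon^2(1-\gamma)^3}=O\Big(\frac{d}{\varepsilon^2(1-\gamma)^3}\log^2\frac{dRm}{\delta\varepsilon(1-\gamma)}\Big).$$

The number of actions does not appear, and the number of percept bits appears only inside the logarithm. The proof shows that at an $\varepsilon$-error a noticeable weight of disputes is expected soon. It uses the following truncated form of Hellinger subadditivity (compare Jayram, 2009; Foster et al., 2021).

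**Lemma 11.** *Let $P,Q$ be distributions on $\{0,1\}^M$. Let $\mathsf h_s$ be the value of $\mathsf h$ for their conditional distributions of bit $s$ given the earlier bits. Then*
$$\mathsf h(P,Q)\le12\,\mathbb E_Q\min\Big(1,\sum_s\mathsf h_s\Big).$$

*Proof.* Call the expectation on the right $A$, and work under $Q$. Let $X_s$ be the square root of the likelihood ratio $P/Q$ of the first $s$ bits. Given the past, $X_s$ has mean $X_{s-1}(1-\mathsf h_s)$, and $X_s^2$ has mean at most $X_{s-1}^2$.

Let $\sigma$ be the first $s\ge0$ at which $s=M$, or $X_s>2$, or $\sum_{i\le s+1}\mathsf h_i>1$. This is a stopping time, and
$$1-\mathbb EX_\sigma=\mathbb E\sum_{s\le\sigma}X_{s-1}\mathsf h_s\le2A,\qquad\mathbb E(X_\sigma-1)^2\le2-2\mathbb EX_\sigma\le4A .$$
Since $x\le2(x-1)^2$ for $x\ge2$,
$$\mathbb E\big[X_\sigma1_{\sigma<M}\big]\le8A+2\,Q\Big(\sum_s\mathsf h_s>1\Big)\le10A .$$
Therefore $\mathsf h(P,Q)=1-\mathbb EX_M\le1-\mathbb E[X_\sigma1_{\sigma=M}]\le12A$. □

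*Proof of Theorem 10.* Charge $4\omega$ for a dispute that ends in funding and 1 for a refutation. Let $c_t$ be the total charge during step $t$. By Theorem 7(i) and Lemma 9(a), on every run
$$\sum_tc_t\le4B+d .\tag{5}$$
Let $N$ be an independent variable with $\Pr(N>i)=\gamma^i$ for $i\ge0$. Then $\mathbb EN=H$ and $\mathbb EN^2\le2H^2$. Define
$$q_t=1-\mathbb E\big[e^{-(c_{t+1}+\dots+c_{t+N})}\mid h_t\big]\in[0,1].$$

*An error makes $q_t$ large.* Consider a history $h_t$ at which no true claim has been refuted, and freeze the current $\mathcal N$. Let $P$ be the distribution of $N$ and the next $N$ percepts under $(\pi_{\mathcal N},\nu_{\mathcal N})$. Let $Q$ be their distribution under $(\pi^\circ,\mu)$. Let $S\le N$ be the undiscounted sum of these $N$ rewards, whose expectation is the discounted value. By (4) and Cauchy–Schwarz,
$$V_\mu^*(h_t)-V_\mu^{\pi^\circ}(h_t)\le\mathbb E_PS-\mathbb E_QS\le\sqrt{2\mathsf h(P,Q)}\sqrt{2\mathbb E_PS^2+2\mathbb E_QS^2}\le4H\sqrt{\mathsf h(P,Q)} .$$

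Write $c=c_{t+1}+\dots+c_{t+N}$. On a continuation without refutations the two policies agree, and both environments predict each bit within $[\underline p,\overline p]$. Lemma 9(c) then gives $\sum_s\mathsf h_s\le c+\beta mN$. On any other continuation $c\ge1$. In both cases
$$\min\Big(1,\sum_s\mathsf h_s\Big)\le\min(1,c)+\beta mN\le2(1-e^{-c})+\beta mN .$$
Applying Lemma 11 for each value of $N$ and averaging gives $\mathsf h(P,Q)\le24q_t+12\beta mH$. By the choice of $\beta$,
$$\big(V_\mu^*(h_t)-V_\mu^{\pi^\circ}(h_t)\big)^2\le384H^2q_t+\varepsilon^2/2 .$$
An $\varepsilon$-error at such a history therefore forces
$$q_t>\frac{\varepsilon^2}{768H^2}.\tag{6}$$

*The sum of the $q_t$ is small.* Put
$$u_t=1-q_t,\qquad A=\mathbb E[e^{-c_{t+1}}\mid h_t],\qquad A'=\mathbb E[e^{-c_{t+1}}u_{t+1}\mid h_t].$$
Then $A'\le A\le1$. Since $N$ is memoryless, $u_t=(1-\gamma)A+\gamma A'\ge A'$. Hence
$$A+A'=u_t+\gamma A+(1-\gamma)A'\le1+u_t-(1-\gamma)q_t\le(1+u_t)\,e^{-q_t/(2H)} .$$
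This says that
$$(1+u_t)\exp\sum_{i<t}\Big(\frac{q_i}{2H}-c_{i+1}\Big)$$
is a supermartingale, and it starts at a value of at most 2. By Ville's inequality and (5), with probability at least $1-\delta$,
$$\sum_tq_t\le2H\big(4B+d+\ln(2/\delta)\big).\tag{7}$$

By Theorem 7(ii) and Lemma 9(b), with probability at least $1-\delta$ no true claim is ever refuted. The theorem now follows from (6), (7) and (3). □

**Computing the hypotheses.** The class $\mathcal M$ may be exponentially large or infinite, but the agent never searches it. It needs only linear algebra and approximate centroids of polytopes.

**Theorem 12** (Polynomial time)**.** *Suppose also that $R$ is an integer, that $\varepsilon,\gamma,\delta$ are rational, and that every vector $\phi(x,i,c)$ is rational and computable in time $t_0$. There is a randomized implementation of $\pi^\circ$ that satisfies the bound of Theorem 10 with probability at least $1-3\delta$. It processes each percept, and evaluates $[\underline p(x),\overline p(x)]$ at any context, in time polynomial in $t_0$, $d$, $m$, $H$, $1/\varepsilon$ and the encoding lengths of $R,\varepsilon,\gamma,\delta$.*

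The planning problem (4) remains, and we make no claim about its cost. Planning can be hard even in a known general environment. The planner is given a model that can be evaluated in polynomial time and that changes at most $d$ times.

*Proof.* Evaluating an interval takes $16I$ tests of membership in $\mathcal N$ and a scan of the $2^I+1$ values of $\lfloor2^Ip\rfloor$. It remains to compute quotes of relative accuracy $\beta/400$.

By radial integration, a price is $n+1$ times the mean of $\langle y,\hat\phi\rangle$ under the uniform distribution on the polytope
$$\mathcal P=\{y\in\mathcal K:\langle y,C\rangle\le1\}.$$
This polytope has at most $n+2T+1$ constraints. It contains the box (1) with $s=1/(2n(1+T))$, and its volume is $Z(C)/n!\le R^n$. By convexity, the logarithm of its diameter is therefore bounded by a fixed polynomial in $n$, $\log R$ and $\log T$.

A convex body with a membership test and with such inner and outer bounds can be sampled in randomized polynomial time, to any inverse polynomial accuracy in total variation (Dyer et al., 1991). The variable being averaged is nonnegative and log-concave, so its variance is at most its squared mean, as in Lemma 5(a). Take medians of $O(\log(TJ/\delta))$ means, each of $O(\beta^{-2})$ samples. This makes all of the at most $2T(J+1)$ quotes accurate with probability at least $1-\delta$.

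Lemma 5(b) with $w=(1,0,\dots,0)$ shows that prices are at least $1/(1+T)$, and the diameter bounds them from above. Rounding the quotes to $O(\log(1/\beta))$ significant digits thus keeps all numbers of polynomial length. We cut off any computation that exceeds these bounds and hold at most $T$ disputes. This has no effect while the quotes are accurate.

Finally fix the seed. In the proof of Theorem 10, charge 1 for the first inaccurate quote and nothing afterwards, and stop the process in Theorem 7 just before that dispute. The right side of (5) increases by 1, which the stated bound allows, and (6) holds at all earlier histories. Averaging over the seed, and adding the probability of an inaccurate quote, completes the proof. □

## Environments Defined by Laws and a Background

**Definition 13** (Laws with exceptions)**.** *A law is a partial function from contexts to probabilities, and the background is a total one. Each of these functions may have up to $K$ unknown parameters in $[0,1]$. Its domain is known, and at each context in the domain its value is either a known number or a specified one of its parameters.*

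*Let $\tau_1,\dots,\tau_L$ be laws in increasing order of priority. A set $\mathcal T\subset\{1,\dots,L\}$ has overlap at most $k$ if at most $k$ of its laws are defined at any one context. Together with values of the parameters, $\mathcal T$ defines an environment. At each context it uses the law in $\mathcal T$ of highest priority that is defined there, or the background if there is none. The class $\mathcal M_k$ consists of all such environments.*

The case $k=1$ is a coherent set of laws over a background. A law that predicts several correlated features is represented by its conditional probabilities for their bits. Larger $k$ allows exceptions to exceptions.

**Theorem 14** (Upper bound)**.** *Let $D=\sum_{i\le k}\binom Li$. At every precision, $\mathcal M_k$ has a linear description with $R=d\le D(1+32IK)$. Hence $\pi^\circ$ makes*
$$\tilde O\Big(\frac{D\,(1+K)}{\varepsilon^2(1-\gamma)^3}\Big)$$
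*$\varepsilon$-errors with probability at least $1-2\delta$. Here $\tilde O$ hides powers of logarithms of $D$, $1+K$, $m$, $H$, $1/\varepsilon$ and $1/\delta$. For fixed $k$ and efficiently computable laws and background, Theorem 12 gives hypothesis generation in polynomial time.*

*Proof.* Put $z_S=1[S\subset\mathcal T]$, and let $A(x)$ be the set of laws defined at $x$. By inclusion–exclusion,
$$1[\text{the background is used at }x]=\sum_{S\subset A(x)}(-1)^{|S|}z_S,$$
$$1[\tau_l\text{ is used at }x]=\sum_{\emptyset\ne S\subset A(x),\ \min S=l}(-1)^{|S|-1}z_S .$$
The terms with $|S|>k$ vanish. The truth value of $(x,i,c)$ is the sum of these indicators, each multiplied by $1[\lfloor2^ip\rfloor\equiv c]$, where $p$ is the corresponding prediction.

If $p$ is a known number, this factor is a known constant. For the unknown parameters we add coordinates. Thus $\theta$ consists of the $z_S$ with $|S|\le k$ and of the products $z_S1[\lfloor2^ip\rfloor\equiv c]$, where $p$ is a parameter of the background or, for nonempty $S$, of $\tau_{\min S}$.

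There are at most $D(1+32IK)$ coordinates, all in $\{0,1\}$. Each occurs at most once in the background's term and at most once in the laws' terms, with opposite signs. So its coefficient lies in $[-1,1]$. Now apply Theorems 10 and 12. □

**Example 15.** For $k=1$ and $K=0$ we have $d=L+1$. This gives the conjectured linear dependence on the number of laws, up to logarithms. For $L=0$, the background can be a Markov decision process with $K$ free transition probabilities. The bound is then nearly linear in $K$ and cubic in $H$, as in Lattimore and Hutter (2012).

The next theorem shows that, for $K=0$, only the logarithms can be improved. Its proof combines the bandit argument of Mannor and Tsitsiklis (2004) with the delay used by Lattimore and Hutter (2012).

**Theorem 16** (Lower bound)**.** *Let $1\le k\le L/3$, $\gamma\ge1/2$ and $\varepsilon\le1/32$. There are $L$ laws and a background, with $m=1$ and $K=0$, that have the following property. If an agent makes at most $E$ $\varepsilon$-errors with probability at least $1-\delta$ in every $\mu\in\mathcal M_k$, then*
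$$E\ge\frac{D}{18000\,\varepsilon^2(1-\gamma)^3}\ln\frac1{4\delta}.$$

*Proof.* The actions are 0 and the $k$-element subsets $S$ of $\{1,\dots,L-1\}$. Their number $M=\binom{L-1}k$ satisfies $D\le2\binom Lk\le3M$. The reward is the percept bit. Put $\eta=8\varepsilon/H\le1/8$ and $s=\lceil H\rceil$.

Time is divided into rounds of $2s-1$ steps. The first $s-1$ bits of a round are 0. Bit $s$ is random and depends on the action taken at that step, which we call the choice. The remaining bits repeat it.

The background describes the deterministic steps. It gives bit $s$ the mean $1/2+\eta$ for the choice 0, and $1/2+2\eta$ for every choice $S$. All laws concern only bit $s$ and predict the mean $1/2$. For $l<L$, the law $\tau_l$ is defined for the choices $S$ with $l\notin S$. The law $\tau_L$ is defined for all choices $S$.

Let $\mu_0$ be the environment with $\mathcal T=\{L\}$. In it every $S$ has mean $1/2$. Let $\mu_S$ be the environment with $\mathcal T=S$. It differs from $\mu_0$ only in that $S$ has mean $1/2+2\eta$.

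In all these environments, a suboptimal choice loses at least
$$\gamma^{s-1}\eta H(1-\gamma^s)>\eta H/8=\varepsilon$$
in value at each of the $s$ histories leading up to it. Here we used $\gamma^{s-1}\ge\gamma^H\ge1/4$ and $\gamma^s\le1/e$. So with probability at least $1-\delta$ there are at most $E/H$ suboptimal choices.

Apply this to $\mu_0$. By averaging and Markov's inequality, there is an $S$ for which the event
$$F=\{S\text{ is chosen at most }4E/(HM)\text{ times}\}$$
has probability at least $3/4-\delta\ge1/2$ under $\mu_0$. Under $\mu_S$, the event $F$ implies infinitely many errors, so it has probability at most $\delta$.

Stop the interaction as soon as $F$ fails, before the resulting bit is seen. Each observed choice of $S$ contributes $-\frac12\ln(1-16\eta^2)\le11\eta^2$ to the relative entropy between $\mu_0$ and $\mu_S$. The chain rule and data processing give
$$\frac{4E}{HM}\cdot11\eta^2\ge\frac12\ln\frac1{4\delta}.$$
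Substituting $\eta=8\varepsilon/H$ and $M\ge D/3$ proves the claim. □

Taking $k=\lfloor L/3\rfloor$ shows that some restriction on overlap is necessary. Without one the number of errors can be exponential in $L$, even if no two laws ever disagree.

**Remark 17** (Two obstacles that the agent avoids)**.** *First, a background cannot be replaced by polynomially many ordinary laws, even for $k=1$. Given a graph on $L$ vertices, let the actions be its cliques. Let the background predict 0, and let the law of a vertex predict 1 for the cliques that contain it. The environments then correspond to independent sets.*

*Suppose that ordinary laws generate this class, so that each prediction of an environment is made by a law true in it. Each such law gives a product set of disjoint pairs: the cliques where it predicts 0, times the independent sets in which it is true. These product sets cover all disjoint pairs. Göös (2015) constructed graphs for which every such cover has size $L^{\omega(1)}$.*

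*Second, optimism over $\mathcal M_1$ itself is NP-hard, already for $\gamma=0$. Use one percept bit for each vertex and each edge of a graph. Let the background predict 0, and let the law of a vertex predict 1 on its own bit and on the bits of its edges. Let the reward be the fraction of vertex bits equal to 1. The optimistic value is then the independence number divided by $L$. Our agent uses the larger class $\mathcal M_{\mathcal N}$ and never has to select a coherent set of laws.*

## Conclusions

Laws with exceptions can be learned by optimism at nearly the best possible cost. For a coherent set of laws over a background, the number of errors is nearly linear in the number of laws. Each further level of overlap raises the exponent by one, and no agent can avoid this. Behind these results is a general fact: when the truth values of claims are linear in $d$ unknowns, learning from noisy observations costs $d$ times logarithmic factors, and the hypotheses can be maintained in polynomial time.

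The two systems of the agent are cleanly separated. The first refutes claims without reference to the rewards, and the second plans optimistically with whatever has not been refuted. The exact logarithmic factors remain open, as does the cost of planning for particular families of laws.
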